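# Nearly Tight Bounds on the Energy Barrier for Temperature Annealing in InfoNCE

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of annealing InfoNCE is governed by the largest energy barrier of its zero-temperature potential. We estimate this barrier for $N$ free embeddings on the unit sphere of $\mathbb R^d$. With cosine similarity it is $O(\sqrt{\log d}/d)$, uniformly in $N$ and in the positive pairs, provided no anchor dominates the loss. For $n$ SimCLR pairs it is $\Theta(1/d)$ when $d\le n=O(d)$. When $d$ is a power of four, it remains $\Omega(1/d)$ for $d\log d\lesssim n\le d^2$. The choice of similarity matters. For the Gaussian kernel $e^{-\kappa|z-z'|^2/2}$, the upper bound holds when $\kappa\le\log2$. For every $\kappa>1$, there are barriers of constant height in all large dimensions.

## 1 Introduction

Given unit vectors $Z=(z_1,\dots,z_N)$ and a set $\mathcal P$ of ordered positive pairs, the InfoNCE loss [1, 2] at inverse temperature $\beta$ is

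$$
\mathcal L(Z,\beta)=-\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\log\frac{e^{\beta\,\mathrm{sim}(z_i,z_j)}}{\sum_{k\ne i}e^{\beta\,\mathrm{sim}(z_i,z_k)}}.
$$

As $\beta\to\infty$, the ratio $\mathcal L/\beta$ tends to a potential $U_0$ that compares each positive with its anchor's nearest neighbor. Chaudhry [3] treats temperature scheduling as simulated annealing on $U_0$. The central quantity there is the critical constant $c^*=1/\Delta E_{\max}$, where $\Delta E_{\max}$ is the depth of the deepest trap. That paper leaves $\Delta E_{\max}$ unestimated and expects it to grow with the number of negatives. We ask: **in a given embedding dimension, how deep can a trap be?**

Existing landscape results do not answer this. Behnia and Thrampoulidis [4] exclude spurious minima of a norm-relaxed supervised contrastive loss, but need more dimensions than classes and a temperature bounded away from zero. For linear functions of the Gram matrix, Mei et al. [5] show that local optima have relative error $O(1/d)$. O'Carroll et al. [6] construct spurious optima for such functions at the cross-polytope, a configuration we also use. The analogue of [5] fails for $U_0$, which has local minima with every positive pair antipodal. Our upper bound follows the strategy of mode connectivity [7, 8]: free some capacity cheaply, then use it to descend. The usefulness of a spare dimension is known from low-rank semidefinite programming [9]. Our cosine lower bounds are quantitative forms of jamming for spherical codes [10].

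We prove three results. First, every configuration can reach a global minimum after climbing only $O(\sqrt{\log d}/d)$. Random projection with a union bound would give an estimate that grows with $N$, and we remove that dependence. Second, for SimCLR pairs the bound is sharp up to $\sqrt{\log d}$ over a polynomial range of batch sizes. Third, high dimension does not remove the barriers of a narrow Gaussian similarity.

## 2 Theoretical Framework

### 2.1 The Limiting Potential and Its Barrier

Let $d\ge3$ and $\mathcal M=(S^{d-1})^N$. Write $s_{ik}=z_i\cdot z_k$, and call $m_i=\max_{k\ne i}s_{ik}$ the *level* of $i$. We take $\mathrm{sim}(z_i,z_k)=f(s_{ik})$, with $f$ smooth and $0\le f'\le\Lambda$ on $[-1,1]$. Cosine similarity is $f(s)=s$, and Gaussian similarity is $f(s)=e^{-\kappa(1-s)}$. Then

$$
U_0(Z)=\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\big[f(m_i)-f(s_{ij})\big],\qquad 0\le\mathcal L-\beta U_0\le\log N. \tag{1}
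$$

Every summand is nonnegative, and all of them vanish at the *collapsed* configurations $z_1=\dots=z_N$. The set of minimizers is therefore $U^*=\{U_0=0\}$. The barrier in [3] is Hajek's [11]:

$$
\Delta E_{\max}=\sup_{Z\in\mathcal M}\ \inf_{Z(\cdot)}\ \max_t\big[U_0(Z(t))-U_0(Z)\big],
$$

where the infimum is over continuous paths from $Z$ to $U^*$.

### 2.2 Key Assumptions

The upper bound uses two assumptions, formalized in Appendix A.

**A.1 (No Dominant Anchor):** No embedding anchors more than a fraction $1/d$ of the positive pairs.

**A.2 (Scale Monotonicity):** Shrinking all distances does not increase a loss term of nonnegative level. This holds for cosine similarity, and for Gaussian similarity with $\kappa\le\log2$.

By *SimCLR pairs* we mean that $N=2n$ and that $\mathcal P$ is a perfect matching taken in both orientations. The letters $c,C$ denote positive absolute constants, and $x^\pm=\max(\pm x,0)$.

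## 3 Main Barrier Estimates

### 3.1 An Upper Bound for Any Number of Negatives

**Theorem 1 (Uniform Barrier Bound).** *Under Assumptions A.1–A.2, every $Z\in\mathcal M$ is joined to a collapsed configuration by a path on which $U_0\le U_0(Z)+\varepsilon_{N,d}$, where*

$$
\varepsilon_{N,d}=C\Lambda\,\frac{\sqrt{\log\min\{d,\,2N/d\}}}{d}.
$$

*In particular, $\Delta E_{\max}\le\varepsilon_{N,d}\le C\Lambda\sqrt{\log d}/d$.*

The proof clears one direction inside a plane to which most embeddings are nearly orthogonal. When $N$ is large, the rare exceptions may include a nearest neighbor of every anchor, so they cannot be ignored. We push them *into* the plane, using the inverse of the linear map that pushes typical points out of it. The two maps cancel in the inner products.

### 3.2 Lower Bounds for SimCLR Pairs

Each pair has weight $1/n$ in the loss, so one might expect barriers of order $1/n$. They can be much larger.

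**Theorem 2 (Collective Traps).** *Take cosine similarity and $n$ SimCLR pairs. If $d$ is a power of four and $Cd\log d\le n\le d^2$, then*

$$
\frac cd\le\Delta E_{\max}\le\frac{C\sqrt{\log(2n/d)}}d.
$$

The trap places positive pairs antipodally, on lines sampled from mutually unbiased bases. About half of these points are tied as nearest neighbors of each anchor. We show that the ties resist every deformation other than a rotation.

### 3.3 Small and Very Large Batches

**Proposition 3 (Bounds in Every Dimension).** *For cosine similarity and $n\ge d\ge3$ SimCLR pairs,*

$$
\frac1{5184\,n}\le\Delta E_{\max}\le\frac{3^d+2}{n}.
$$

With Theorem 1, this gives $c^*=\Theta(d)$ when $d\le n=O(d)$. For powers of four, the three results give $c^*=d^{1+o(1)}$ throughout $d\le n\le d^2$. At fixed $d$, the barrier is $\Theta_d(1/n)$, so enlarging a SimCLR batch eventually lowers it.

## 4 Connection to Langevin Dynamics

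At fixed $\beta$, the diffusion of [3] is $\mathrm dZ_t=-\operatorname{grad}\mathcal L\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dW_t$ on $\mathcal M$. Its stationary density is proportional to $e^{-\beta\mathcal L}=e^{-\beta^2U_0+O(\beta)}$, so barriers enter multiplied by $\beta^2$. Let $t_{\rm rel}(\beta)$ be the inverse spectral gap.

**Corollary 4 (Relaxation Time).** *Under Assumptions A.1–A.2,*

$$
\Delta E_{\max}\le\lim_{\beta\to\infty}\beta^{-2}\log t_{\rm rel}(\beta)\le\varepsilon_{N,d}.
$$

In the setting of Theorem 2, this determines the exponent up to a factor $O(\sqrt{\log d})$. The proof uses [12] and does not rely on the convergence statements of [3].

## 5 Geometric Analysis of the Gaussian Similarity

A narrow kernel barely distinguishes two large distances. Contracting a configuration can then raise the loss before lowering it. The next theorem gives instances in which no path avoids such a rise.

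**Theorem 5 (Dimension-Free Barriers).** *Take Gaussian similarity with $\kappa>1$. There is $c_\kappa>0$ such that, for every sufficiently large $d$, some even $N\ge2d$ has the following property. If the embeddings form two equal classes and $\mathcal P$ consists of all pairs within a class, then $\Delta E_{\max}\ge c_\kappa$.*

These instances satisfy A.1. The worst-case barrier therefore vanishes as $d\to\infty$ when $\kappa\le\log2$, and does not vanish when $\kappa>1$.

## 6 Conclusion and Future Work

For cosine similarity, the largest barrier over all data sizes and all positive-pair graphs satisfying A.1 lies between $c/d$ and $C\sqrt{\log d}/d$. We do not know whether the factor $\sqrt{\log d}$ is necessary. Theorem 2 in other dimensions and the range $\log2<\kappa\le1$ also remain open.

The constants are not optimized, and Theorem 2 should be read asymptotically. As in [3], the embeddings are free variables, and reaching $U^*$ does not imply that a representation is useful.

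## Appendix A: Assumptions for the Barrier Bound

### List of Assumptions

**Assumption A.1 (No Dominant Anchor).** For every $i$, the weight $w_i=|\{j:(i,j)\in\mathcal P\}|/|\mathcal P|$ is at most $1/d$.

**Assumption A.2 (Scale Monotonicity).** The function $\chi(x)=xf'(1-x)$ satisfies $\chi(x)\le\chi(y)$ whenever $0\le x\le1$ and $x\le y\le2$.

### Remarks on Validity of Assumptions

**A.1:** This forces $N\ge d$. It holds whenever $N\ge d$ and all embeddings have the same number of positives.

**A.2:** For cosine similarity, $\chi(x)=x$. For Gaussian similarity, $\chi(x)=\kappa xe^{-\kappa x}$ is unimodal. If $\kappa\le\log2$, it increases on $[0,1]$ and satisfies $\chi(2)\ge\chi(1)$, which gives A.2.

## Appendix B: Proofs of Main Results

### B.1 Proof of Lemma (Thin Plane)

**Lemma 6.** *Let $N\ge d\ge6$ and $L=\log\min\{d,2N/d\}$. Put $\alpha=C_1\sqrt{L/d}$ for a large absolute constant $C_1$. For any $Z\in\mathcal M$ and probability vector $\nu$, there is a two-dimensional subspace $V$ such that $r_i=|\mathrm{proj}_Vz_i|$ satisfies*

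$$
\sum_i\nu_ir_i^2\le\frac6d,\qquad \nu\{i:r_i>\alpha\}\le\frac3d.
$$

*Proof.* If $L=\log d$, choose $V$ uniformly at random. Then $\mathbb Er_i^2=2/d$ and $\mathbb P(r_i>\alpha)\le e^{-(d-2)\alpha^2/2}\le1/d$. By Markov's inequality, each conclusion fails with probability at most $1/3$.

If $L=\log(2N/d)$, we use Gluskin's argument [13]. The matrix $\sum\nu_iz_iz_i^\top$ has trace one, so its quadratic form is at most $2/d$ on the unit vectors of a subspace $E$ with $\dim E\ge d/2$.

Let $g$ be a standard Gaussian in a subspace of dimension $k\ge d/3$, and put $t^2=2\log(40N/d)$. Šidák's inequality [14] bounds the Gaussian measure of an intersection of symmetric slabs below by the product of their measures. Thus

$$
\mathbb P\big(\max_i|g\cdot z_i|\le t\big)\ge\Big(1-\frac d{40N}\Big)^N\ge e^{-d/20}.
$$

On the other hand, $\mathbb P(|g|^2\le k/4)\le(e^{3/4}/4)^{k/2}\le e^{-d/10}$. So the subspace contains a unit vector $v$ with $\max_i|v\cdot z_i|\le2t/\sqrt k$. Choose such a $v_1$ in $E$, then such a $v_2$ in $E\cap v_1^\perp$, and let $V$ be their span. ∎

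### B.2 Proof of Theorem 1 (Uniform Barrier Bound)

Since $0\le U_0\le2\Lambda$, bounded dimensions are covered by enlarging $C$. We may thus assume $d\ge6$ and $\alpha^2\le1/2$.

**Part 1: Negative Levels.** Let $J=\{i:m_i<0\}$. We have

$$
0\le\Big|\sum_{i\in J}z_i\Big|^2\le|J|-(|J|-1)\sum_im_i^-.
$$

Hence $\sum_im_i^-\le2$, the case $|J|\le1$ being immediate. Define $\widetilde U$ by replacing $m_i$ with $m_i^+$ in (1). By A.1,

$$
U_0\le\widetilde U\le U_0+2\Lambda/d. \tag{2}
$$

**Part 2: Squeezing.** Let $\nu$ be the law of a uniformly chosen endpoint of a uniformly chosen positive pair, and take $V$ from Lemma 6. Write $z_i=y_i+p_i$ with $p_i\in V$ and $y_i\perp V$. Put $\epsilon=L^{-1/2}$.

Call $i$ an *outlier* if $r_i>\alpha$, and an *inlier* otherwise. An inlier is *low* if $m_i\le\epsilon$, and *high* otherwise. These labels, and $r_i,m_i,s_{ik}$, refer to the initial configuration. As $t$ decreases from $1$ to $0$, set

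$$
z_i(t)=\frac{y_i+tp_i}{|y_i+tp_i|}\ \ \text{(low)},\qquad z_i(t)=z_i\ \ \text{(high)},\qquad z_k(t)=\frac{ty_k+p_k}{|ty_k+p_k|}\ \ \text{(outlier)}.
$$

We bound $s_{ik}(t)$ for each inlier $i$ and each $k\ne i$.

*Low $i$, outlier $k$.* The numerators have inner product exactly $ts_{ik}$. Since $|ty_k+p_k|\ge t$,

$$
s_{ik}(t)\le\frac{m_i^+}{\sqrt{1-r_i^2}}\le m_i^++r_i^2.
$$

*High $i$, outlier $k$.* By Cauchy–Schwarz and $m_i>\epsilon$,

$$
s_{ik}(t)=\frac{ts_{ik}+(1-t)p_i\cdot p_k}{\sqrt{t^2+(1-t^2)r_k^2}}\le\frac{tm_i+(1-t)r_kr_i}{\sqrt{t^2+(1-t)^2r_k^2}}\le\sqrt{m_i^2+r_i^2}\le m_i+\frac{r_i^2}\epsilon.
$$

*Two inliers.* If both are high, nothing changes. Otherwise $s_{ik}\le\min(m_i,m_k)\le\epsilon$. The numerator of $s_{ik}(t)$ is within $r_ir_k$ of $s_{ik}$, and the denominator lies between $\sqrt{(1-r_i^2)(1-r_k^2)}$ and $1$. Therefore

$$
s_{ik}(t)\le\frac{s_{ik}^++\alpha r_i}{1-\alpha^2}\le m_i^++2\epsilon\alpha^2+2\alpha r_i.
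$$

Since $|s_{ik}(t)|\le1$, it also differs from its numerator by at most $r_i^2+r_k^2$.

Consequently, for all inliers $i,j$,

$$
m_i(t)^+\le m_i^++2\epsilon\alpha^2+2\alpha r_i+(1+\epsilon^{-1})r_i^2,\qquad s_{ij}(t)\ge s_{ij}-2(r_i^2+r_j^2). \tag{3}
$$

**Part 3: Folding.** Low inliers now lie in $V^\perp$, and outliers lie in $V$. Fix an orthonormal basis $v_1,v_2$ of $V$. Rotate the $V$-component of each point within $V$ until it is a nonnegative multiple of $v_1$.

Inner products involving a low inlier do not change. Those between high inliers change by at most $2r_ir_k$. The inner product of a high inlier $i$ with an outlier is at most $r_i\le\sqrt{m_i^2+r_i^2}$. So (3) continues to hold.

At most a fraction $6/d$ of the positive pairs involve an outlier, and each such term lies in $[0,2\Lambda]$. Averaging (3) over the other pairs shows that, throughout Parts 2 and 3,

$$
\widetilde U-\widetilde U(Z)\le C\Lambda\Big(\epsilon\alpha^2+\frac\alpha{\sqrt d}+\frac{1+\epsilon^{-1}}d\Big)\le C\Lambda\frac{\sqrt L}d. \tag{4}
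$$

**Part 4: Lifting.** The current points $z_i'$ are all orthogonal to $v_2$. Move them to $\sqrt\lambda\,z_i'+\sqrt{1-\lambda}\,v_2$ as $\lambda$ decreases from $1$ to $0$. This multiplies every $1-s_{ik}'$ by $\lambda$ and ends at a collapsed configuration.

For $(i,j)\in\mathcal P$, put $x=1-(m_i')^+$ and $y=1-s_{ij}'$. Then $0\le x\le1$ and $x\le y\le2$. The corresponding term of $U_0$ is at most $f(1-\lambda x)-f(1-\lambda y)$. The derivative of this expression in $\lambda$ is $[\chi(\lambda y)-\chi(\lambda x)]/\lambda\ge0$, by A.2. Thus $U_0\le\widetilde U(Z')$ during the lift. Together with (2) and (4), this proves the theorem. ∎

### B.3 Proof of Lemma (Sampling Unbiased Bases)

Let $d$ be a power of four and put $\mu=d^{-1/2}$. There are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm\mu$ [15]. List their $K=d(d+2)/2$ vectors as $u_a$, and put $Q_a=u_au_a^\top-I/d$.

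The Gram matrix of the $Q_a$ is block diagonal with blocks $I-\mathbf 1\mathbf 1^\top/d$, so it has norm one. Hence, for traceless $S$ and arbitrary vectors $c_a$,

$$
\sum_a(u_a^\top Su_a)^2\le\|S\|_F^2,\qquad\Big|\sum_aQ_a\otimes c_a\Big|^2\le\sum_a|c_a|^2. \tag{5}
$$

Write $\operatorname{av}$ for a uniform average. Taking $S=xx^\top-I/d$ gives $\operatorname{av}_a(x\cdot u_a)^4\le1/K+1/d^2\le3/d^2$ for unit $x$.

**Lemma 7.** *For each $0<\gamma\le10^{-4}$ there is $C_\gamma$ with the following property. If $C_\gamma d\log d\le n\le d^2$, there is a subset of the $u_a$, of size $q\in[n/4,n]$, such that $\mu\le\gamma$, $d/q\le\gamma^2$, and, averaging over that subset:*

- *(P1) $\Sigma=\operatorname{av}_au_au_a^\top$ satisfies $\|d\Sigma-I\|\le\gamma$.*
- *(P2) $\operatorname{av}_a[(\sqrt d\,|x\cdot u_a|-8)^+]^2\le1/16$ for every unit $x$.*
- *(P3) $|\operatorname{av}_{a,b}\sqrt d\,(u_a\cdot u_b)(c_a\cdot u_b)(c_b\cdot u_a)|\le(\gamma/d)\operatorname{av}_a|c_a|^2$ whenever $c_a\perp u_a$ for all $a$.*

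*Proof.* Keep each vector independently with probability $\delta=n/(2K)$, and let $\xi_a$ be the indicators. We show that each property holds with probability at least $0.8$ when $C_\gamma$ is large. The bounds on $\mu$ and $d/q$ then follow from the range of $n$.

We use the matrix Chernoff bounds [16, Theorem 5.1.1]. For independent positive semidefinite $D\times D$ matrices with $\|X_a\|\le R$,

$$
\mathbb E\Big\|\sum X_a\Big\|\le2\Big\|\sum\mathbb EX_a\Big\|+R\log D. \tag{6}
$$

If also $\sum\mathbb EX_a=\lambda I$ and $0<t<1$, then $\|\sum X_a-\lambda I\|>t\lambda$ has probability at most $2De^{-t^2\lambda/(3R)}$.

**Part 1: Property (P1).** Apply the tail bound to $X_a=\xi_au_au_a^\top$, with $\lambda=n/(2d)$ and $t=\gamma/3$. Taking traces gives $|2q/n-1|\le\gamma/3$, and (P1) follows.

**Part 2: Property (P2).** The function $H(t)=t^2-[(|t|-8)^+]^2$ is $16$-Lipschitz and satisfies $H(t)\ge t^2-t^4/64$. So the average of $H(\sqrt d\,x\cdot u_a)$ over all $K$ vectors is at least $1-3/64$. Symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12] give

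$$
\mathbb E\sup_{|x|=1}\Big|\sum_a(\xi_a-\delta)H(\sqrt d\,x\cdot u_a)\Big|\le64\sqrt d\;\mathbb E\Big|\sum_a\pm\xi_au_a\Big|\le64\sqrt{dn},
$$

where the signs are independent and uniform. With the required probability, the subset average of $H$ is therefore at least $1-3/64-\gamma$ for every $x$. Subtracting it from $d\,x^\top\Sigma x\le1+\gamma$ gives (P2).

**Part 3: Property (P3).** Let $\Pi_a=I-u_au_a^\top$. Define a symmetric block matrix by $M_{ab}=\sqrt d\,(u_a\cdot u_b)\Pi_au_bu_a^\top\Pi_b$. Its diagonal blocks vanish. For $c_a\perp u_a$, expanding $Q_bQ_a$ gives

$$
d^{-1/2}\sum_{a,b}c_a^\top M_{ab}c_b=\sum_{a,b}c_a^\top Q_bQ_ac_b-d^{-2}\Big|\sum_ac_a\Big|^2.
$$

The first term on the right is the inner product of the tensor $\sum Q_a\otimes c_a$ with a transpose of itself. By (5) and $K\le d^2$, we get $\|M\|\le2\sqrt d$.

Let $P$ project onto the retained blocks, and let $P'$ be an independent copy. We decouple as in [18]. If $R$ projects onto a uniformly random set of blocks, then $PMP=4\,\mathbb E_R[RPMP(I-R)]$. Given $R$, the factors $RP$ and $P(I-R)$ are independent. Hence $\mathbb E\|PMP\|\le4\,\mathbb E\|PMP'\|$.

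Let $Y_a$ be the $a$th block row of $MP'$. Since $M_{ab}M_{ab}^\top\preceq\Pi_au_bu_b^\top\Pi_a$, we have $\|Y_a\|^2\le\|\sum_b\xi_b'u_bu_b^\top\|$. Apply (6) to $\sum_a\xi_aY_a^\top Y_a$ given $P'$, and then to $\sum_b\xi_b'u_bu_b^\top$:

$$
\mathbb E\|PMP'\|^2\le8\delta d+\log(Kd)\Big(\frac nd+\log d\Big)\le C\,\frac nd\log d.
$$

Markov's inequality now gives $\|PMP\|\le\gamma q/d$ with the required probability. This is (P3). ∎

### B.4 Proof of Lemma (Quantitative Jamming)

Let $z_1,\dots,z_{2q}$ be the vectors $\pm u_a$ from Lemma 7. If $i,k$ come from the same basis, set $B_{ik}=1$ and $\sigma_{ik}=0$. Otherwise set $B_{ik}=0$ and $\sigma_{ik}=\sqrt d\,z_i\cdot z_k$. Then $W_{ik}=1+\sigma_{ik}-B_{ik}$ equals $2$ at the *contacts*, where $z_i\cdot z_k=\mu$, and is zero elsewhere. For an array $X$, with operations taken entrywise, define

$$
\langle X\rangle_i=\operatorname{av}_kW_{ik}X_{ik},\qquad\langle X\rangle=\operatorname{av}_i\langle X\rangle_i,\qquad\|X\|_W^2=\langle X^2\rangle.
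$$

By antipodal symmetry, $\sigma$ contributes nothing to $\langle X\rangle_i$ when $X_{ik}$ is even in $z_k$. Only $\sigma$ contributes when $X_{ik}$ is odd in $z_k$. In particular, $1-\gamma^2\le\langle1\rangle_i\le1$.

**Lemma 8.** *Let $\gamma$ be a sufficiently small absolute constant. Given $v_i\perp z_i$, put $A_{ik}=v_i\cdot z_k$ and $F=A+A^\top$.*

1. *For every $i$, $\langle A^+\rangle_i\ge\mu|v_i|/32$.*
2. *If $T=\operatorname{av}_iv_iz_i^\top$ is symmetric, then $\|F^+\|_W\ge\mu(\operatorname{av}_i|v_i|^2)^{1/2}/64$.*

*Proof.* **Part 1: Rows.** Put $a_i=\mu|v_i|$. Bessel's inequality gives $\operatorname{av}_kB_{ik}A_{ik}^2\le|v_i|^2/q\le\gamma^2a_i^2$. Also $\langle A\rangle_i=\sqrt d\,z_i^\top(\Sigma-I/d)v_i$. By (P1) and (P2),

$$
\langle A^2\rangle_i=(1+O(\gamma))a_i^2,\qquad|\langle A\rangle_i|\le\gamma a_i,\qquad\big\langle[(|A|-8a_i)^+]^2\big\rangle_i\le a_i^2/16. \tag{7}
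$$

Cauchy–Schwarz yields $\langle A^2\rangle_i\le8a_i\langle|A|\rangle_i+\frac14a_i\langle A^2\rangle_i^{1/2}$. Since $2A^+=|A|+A$, we obtain $\langle A^+\rangle_i\ge(3/64-O(\gamma))a_i$. This proves the first claim.

**Part 2: The Size of $F$.** Rescale so that $\operatorname{av}_ia_i^2=1$. Expanding $W$ splits $\langle A_{ik}A_{ki}\rangle$ into three terms:

- The constant term is $\operatorname{tr}T^2\ge0$.
- The $\sigma$ term is the average in (P3), with $c_a$ the mean of the two vectors $v_i$ at $\pm u_a$. Its absolute value is at most $\gamma$.
- The $B$ term has absolute value at most $\gamma^2$.

Hence $\|F\|_W^2\ge2-O(\gamma)$.

**Part 3: Row Means of $F$.** With $\bar v=\operatorname{av}_kv_k$,

$$
\langle F\rangle_i=z_i\cdot\bar v+\langle A\rangle_i+\sqrt d\,z_i^\top Tz_i-\operatorname{av}_kB_{ik}A_{ki}.
$$

The matrix $T$ is traceless, and $\|T\|_F^2\le\|\Sigma\|\operatorname{av}_i|v_i|^2\le2$. By (5) and Part 1, each of the last three terms has root mean square $O(\gamma)$ over $i$. The values $z_i\cdot\bar v$ are symmetric about zero, so their positive part carries half of their mean square. Jensen's inequality gives

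$$
\big(\operatorname{av}_i\langle F\rangle_i^2\big)^{1/2}\le\sqrt2\,\|F^+\|_W+O(\gamma).
$$

**Conclusion.** Since $|F|=2F^+-F$, we have $\langle a_i|F_{ik}|\rangle\le4\|F^+\|_W+O(\gamma)$. By (7), $|F_{ik}|\le8(a_i+a_k)+E_{ik}$ for an array with $\|E\|_W\le1/2$. Therefore

$$
\|F\|_W\big(\|F\|_W-\tfrac12\big)\le16\,\langle a_i|F_{ik}|\rangle\le64\,\|F^+\|_W+O(\gamma).
$$

For small $\gamma$ the left side exceeds $1.2$, so $\|F^+\|_W\ge1/64$. ∎

### B.5 Proof of Theorem 2 (Collective Traps)

The upper bound is Theorem 1. For the lower bound, first consider only the $q$ pairs $(u_a,-u_a)$. Every level equals $\mu$, so $U_0(Z)=1+\mu$.

**Part 1: The Trap.** Follow any path from $Z$. While $\operatorname{av}_iz_i(t)z_i^\top$ is invertible, its polar decomposition is continuous. We may therefore rotate the path continuously to make this matrix symmetric, without changing $U_0$.

Write the rotated points as $z_i+x_i$, and put $\rho^2=\operatorname{av}_i|x_i|^2$. Stop when $\rho$ first reaches $\rho_0=10^{-5}\mu$, or when some $|x_i|$ first reaches $r_0=1/200$. Until then the matrix is within $\rho_0\|\Sigma\|^{1/2}<1/(4d)$ of $\Sigma$, so it stays invertible. The estimates below apply up to this stopping time.

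The tangent parts $v_i=x_i+\frac12|x_i|^2z_i$ satisfy $0.99|x_i|\le|v_i|\le|x_i|$, and $\operatorname{av}_iv_iz_i^\top$ is symmetric. Let $\eta_i$ be the current level minus $\mu$. Put $h=\operatorname{av}_i\eta_i^+$ and $g=\operatorname{av}_i\eta_i^-$. At each initial contact,

$$
F_{ik}-\tfrac\mu2\big(|x_i|^2+|x_k|^2\big)+x_i\cdot x_k\le\min(\eta_i,\eta_k). \tag{8}
$$

**Part 2: Some Levels Must Rise.** Use (8), the bound $\min(\eta_i^+,\eta_k^+)^2\le\eta_i^+\eta_k^+$, and Lemma 8(2):

$$
0.99\,\mu\rho/64\le\|F^+\|_W\le\sqrt2\,h+\mu r_0\rho+\sqrt2\,\rho^2.
$$

Hence $h\ge\mu\rho/200$.

If $|x_i|=r_0$, every contact $k$ of $i$ satisfies $A_{ik}-\mu r_0^2/2+(z_i+x_i)\cdot x_k\le\eta_k$. Thus $A_{ik}^+\le\eta_k^++|x_k|+\mu r_0^2/2$, and Lemma 8(1) gives

$$
0.99\,\mu r_0/32\le2h+2\rho+\mu r_0^2/2.
$$

So $h\ge10^{-5}\mu$ in this case. In either case, $h\ge\mu\rho_0/200$ at the stopping time.

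**Part 3: Falling Levels Cannot Compensate.** Averaging (8) and using (7) gives

$$
\langle\min(\eta_i,\eta_k)\rangle\ge-2\gamma\mu\rho-3\rho^2. \tag{9}
$$

Let $G$ be the Gram matrix of the $z_i$. Then $\sqrt d\,G-\sigma$ is block diagonal and positive semidefinite, and $\|G\|=2q\|\Sigma\|$. So, for $y\ge0$ supported on at most a fraction $p$ of the indices,

$$
\langle\min(y_i,y_k)\rangle\le\langle\sqrt{y_iy_k}\rangle\le(\operatorname{av}\sqrt y)^2+2\gamma\operatorname{av}y\le(p+2\gamma)\operatorname{av}y.
$$

Let $p$ be the fraction of indices with $\eta_i>0$. Apply this bound to $\eta^+$ and $\eta^-$ in the identity

$$
\min(\eta_i,\eta_k)=\min(\eta_i^+,\eta_k^+)+\min(\eta_i^-,\eta_k^-)-\eta_i^--\eta_k^-.
$$

The left side of (9) is then at most $ph-(1+p)g+O(\gamma)(h+g)$. Since $p/(1+p)\le1/2$, for small $\gamma$ we obtain $g\le\frac23h+4\gamma\mu\rho+6\rho^2$.

A positive pair $(i,j)$ has similarity $-1+\frac12|x_i+x_j|^2$. Therefore

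$$
U_0(Z(t))-U_0(Z)\ge h-g-2\rho^2\ge h/3-4\gamma\mu\rho-8\rho^2.
$$

This keeps $U_0$ positive up to the stopping time, so every path to $U^*$ must stop. At that time the increase is at least $\mu\rho_0/1000=10^{-8}/d$.

**Part 4: The Remaining Pairs.** Place both members of each of the other $n-q$ pairs at $z_1$. This raises the initial unnormalized loss by at most $1$. At every later time, the unnormalized loss of the full system is at least that of the $q$ original pairs considered alone. Thus

$$
\Delta E_{\max}\ge\frac{2q\cdot10^{-8}/d-1}{2n}\ge\frac cd. \qquad∎
$$

### B.6 Proof of Theorem 5 (Dimension-Free Barriers)

**Part 1: Choosing $N$.** For $0<\theta<1$, the function $\varphi_\theta(k)=k^\theta-k$ is strictly increasing up to $k_\theta=\theta^{1/(1-\theta)}$. As $\theta\to1$, we have $k_\theta\to e^{-1}>e^{-\kappa}$. Fix $\theta_1\in(1/2,1)$ such that $e^{-\kappa\theta}<k_\theta$ on $[\theta_1,1)$.

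Let $N_d(\theta)$ be the largest size of a subset of $S^{d-1}$ with pairwise inner products at most $1-\theta$. The greedy bound gives $N_d(\theta)\ge e^{d(1-\theta)^2/2}$, and Rankin's bound [19] gives $N_d(\theta)\le\theta^{-d/2+o(d)}$. So we can fix $\theta_2\in(\theta_1,1)$ such that $N_d(\theta_1)/N_d(\theta_2)$ grows exponentially.

Split $[\theta_1,\theta_2]$ into $\lceil\sqrt d\rceil$ equal intervals. For one of them, say $[\theta',\theta]$, the ratio $N_d(\theta')/N_d(\theta)$ tends to infinity with $d$. Put $N=2\lfloor N_d(\theta')/2\rfloor$. Then $\theta-\theta'=o(1)$ and $2d\le N_d(\theta)=o(N)$.

**Part 2: A Bound for Every Configuration.** Consider one class of $N/2$ points. Let $\bar k=\operatorname{av}_{i,j}f(s_{ij})$, including the diagonal. Jensen's inequality gives $\bar k\ge e^{-\kappa}$. We claim that, uniformly over configurations,

$$
\operatorname{av}_if(m_i)\ge\bar k^{\,\theta}-o(1). \tag{10}
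$$

Fix $0<\delta<1$. Let $E$ be spanned by the eigenvectors of $\operatorname{av}_iz_iz_i^\top$ with eigenvalues above $\delta^2$, so that $\dim E\le\delta^{-2}$. Write $z_i=p_i+\sqrt{x_i}\,y_i$, with $p_i\in E$ and $y_i$ a unit vector in $E^\perp$.

The average of $x_ix_j(y_i\cdot y_j)^2$ is the sum of squares of the remaining eigenvalues, hence at most $\delta^2$. Also

$$
1-s_{ij}\ge\tfrac12(x_i+x_j)-\sqrt{x_ix_j}\,y_i\cdot y_j\ge0.
$$

Since $t\mapsto e^{-\kappa t}$ is $\kappa$-Lipschitz on $[0,\infty)$,

$$
\bar k\le\big(\operatorname{av}_ie^{-\kappa x_i/2}\big)^2+\kappa\delta. \tag{11}
$$

Partition the unit ball of $E$ into $C_\delta$ cells of diameter at most $\delta$. Suppose that $p_i,p_j$ share a cell and $y_i\cdot y_j>1-\theta$. Then $|x_i-x_j|\le2\delta$, and

$$
1-s_{ij}=\tfrac12|p_i-p_j|^2+\tfrac12(\sqrt{x_i}-\sqrt{x_j})^2+\sqrt{x_ix_j}\,(1-y_i\cdot y_j)\le\theta x_i+3\delta.
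$$

Each cell has at most $N_d(\theta)$ indices $i$ with no such $j\ne i$. So $1-m_i\le\theta x_i+3\delta$ for all but $o(N)$ indices. By Jensen's inequality with $2\theta\ge1$, and by (11),

$$
\operatorname{av}_if(m_i)\ge\operatorname{av}_ie^{-\kappa\theta x_i}-3\kappa\delta-o(1)\ge[(\bar k-\kappa\delta)^+]^\theta-3\kappa\delta-o(1).
$$

Letting $d\to\infty$ and then $\delta\to0$ proves (10). For the two classes together,

$$
U_0\ge\tfrac12\varphi_\theta(\bar k_1)+\tfrac12\varphi_\theta(\bar k_2)-o(1).
$$

**Conclusion.** Start from $N$ points with pairwise inner products at most $1-\theta'$. Then $U_0\le\varphi_\theta(e^{-\kappa})+o(1)$, and both $\bar k_1$ and $\bar k_2$ are at most $e^{-\kappa\theta}+o(1)<k_\theta$.

While both remain at most $k_\theta$, we have $U_0\ge\varphi_\theta(e^{-\kappa})-o(1)>0$. On any path to $U^*$, one of them must therefore reach $k_\theta$. At the first such time, $U_0$ has risen by at least

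$$
\tfrac12\big[\varphi_\theta(k_\theta)-\varphi_\theta(e^{-\kappa})\big]-o(1).
$$

The bracket is positive and continuous on $[\theta_1,\theta_2]$, so it is bounded below by a positive constant depending only on $\kappa$. ∎

## Appendix C: Proofs of Supporting Results

### C.1 Proof of Proposition 3 (Bounds in Every Dimension)

**Part 1: Upper Bound.** Treat the pairs one at a time, moving one member onto the other. A completed move makes the pair's two terms zero and raises no other level.

While the moving point is at $w$, another level can rise only if its owner is strictly closer to $w$ than to every other embedding. Two such owners subtend an angle greater than $\pi/3$ at $w$, so a volume bound allows at most $3^d$ of them. Each term lies in $[0,2]$. The temporary increase is thus at most $2(3^d+2)/N$.

**Part 2: The Trap.** If $n=d$, place pair $a$ at $\pm e_a$. If $n>d$, do so for $a<d$, and place each remaining pair entirely at $e_d$ or entirely at $-e_d$, using both locations.

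Track one point from each of the $2d$ locations. They form $d$ initially antipodal couples. Let $c_a$ be the current midpoint of couple $a$, and put $\rho^2=\sum_a|c_a|^2$. The inner product within couple $a$ is $2|c_a|^2-1$. Let $h=\sum m_i^+$ and $g=\sum m_i^-$, both over the first $d-1$ couples. Then

$$
N\big[U_0(Z(t))-U_0(Z)\big]\ge h-g-5\rho^2. \tag{12}
$$

For $n>d$, this follows by dropping nonnegative terms that were initially zero. For $n=d$, use that the two levels of the last couple sum to at least $2c_d\cdot c_1\ge-\rho^2$.

**Part 3: Positive Levels.** Let $G$ be the Gram matrix of the tracked points. Let $X$ be $G$ with its diagonal $2\times2$ blocks set to zero. Since $G$ has trace $2d$ and rank at most $d$, we have $\|G\|_F^2\ge4d$. For $\rho^2\le1/2$, it follows that

$$
\|X\|_F^2\ge8\sum_a|c_a|^2(1-|c_a|^2)\ge4\rho^2.
$$

Within the first $d-1$ couples, $(X_{ik}^+)^2\le m_i^+m_k^+$. Entries involving the last couple contribute at most $4h^2$ to $\|X^+\|_F^2$. Thus $\|X^+\|_F^2\le5h^2$.

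The entries of an off-diagonal block $X^{ab}$ sum to $4c_a\cdot c_b$. Bounding its Frobenius norm by the sum of the absolute values of its entries gives $\|X^{ab}\|_F\le4\|(X^{ab})^+\|_F+4|c_a||c_b|$. Therefore $2\rho\le\|X\|_F\le9h+4\rho^2$.

**Part 4: Negative Levels.** Take distinct $a,b<d$. Let $i$ belong to couple $a$, and let couple $b$ be $\{k,k'\}$. Then $4c_a\cdot c_b\le2m_i+m_k+m_{k'}$ and $2c_a\cdot c_b\le m_k+m_{k'}$. Whatever the sign of $m_i$,

$$
m_k+m_{k'}\ge2m_i^--4|c_a||c_b|.
$$

Average over the two choices of $i$, and sum with $b=a+1$ modulo $d-1$. This gives $h-g\ge g-4\rho^2$, so $h-g\ge h/2-2\rho^2$.

**Conclusion.** The right side of (12) is at least $\rho/9-8\rho^2$. This is nonnegative for $\rho\le1/144$, so every path to $U^*$ reaches $\rho=1/144$. There it equals $1/2592$. Dividing by $N=2n$ gives the lower bound. ∎

### C.2 Proof of Corollary 4 (Relaxation Time)

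For continuous $U$ on $\mathcal M$, let $H_U(Z,Z')$ be the infimum of $\max U$ over paths from $Z$ to $Z'$. Put

$$
\Gamma(U)=\sup_{Z,Z'}\big[H_U(Z,Z')-U(Z)-U(Z')\big]+\min U.
$$

Holley, Kusuoka and Stroock [12] prove the following for smooth $U$ on a compact connected manifold. The Poincaré constant of the probability measure proportional to $e^{-\lambda U}$ is $e^{\lambda(\Gamma(U)+o(1))}$ as $\lambda\to\infty$.

Choose a smooth $U$ with $\|U-U_0\|_\infty\le\delta$. Then $|\Gamma(U)-\Gamma(U_0)|\le4\delta$, and (1) gives $\|\beta\mathcal L-\beta^2U\|_\infty\le\delta\beta^2+\beta\log N$. Comparing Rayleigh quotients and letting $\delta\to0$ shows that $\beta^{-2}\log t_{\rm rel}(\beta)\to\Gamma(U_0)$.

Taking $Z'\in U^*$ gives $\Gamma(U_0)\ge\Delta E_{\max}$. The collapsed configurations form a connected subset of $U^*$, so Theorem 1 gives

$$
H_{U_0}(Z,Z')\le\max\{U_0(Z),U_0(Z')\}+\varepsilon_{N,d}.
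$$

Hence $\Gamma(U_0)\le\varepsilon_{N,d}$. ∎
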